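# A Differential Galois Approach to Polynomial Chaos in Stochastic LQ Control: Lower Bounds and Nonexistence Results

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial chaos expansions (PCE) describe the optimal trajectories of stochastic linear–quadratic problems exactly, but their basis grows with every time step. For Gaussian disturbances a change of germs removes this growth. We ask when this is possible in general, if the expansion only has to reproduce the distribution. We consider i.i.d. disturbances that are polynomials in finitely many Gaussian, gamma and beta germs and are separated, i.e., no bounded germ is multiplied by an unbounded one. This includes every finite Hermite, Laguerre, Jacobi or Legendre expansion. For an invertible system matrix, we prove that each scalar linear output of the optimal stationary pair is either Gaussian or has no finite PCE in germs of these types. In the second case its moment series satisfies no linear differential equation with polynomial coefficients. Moreover, from a deterministic initial state, an exact separated expansion of this output at time $N$ with bounded beta parameters needs a number of germs proportional to $N$, whatever its degree. For bounded disturbances we also bound the error of Legendre approximations from below. Examples show that disturbances with discrete germs produce exceptions.

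## 1. INTRODUCTION

A linear system under Linear–Quadratic (LQ) optimal feedback (Kalman, 1960) maps Gaussian disturbances to Gaussian states. The state distribution then has a description of fixed size at all times, including the stationary limit. Whether other models have such descriptions is a classical type of question. In filtering, for instance, Hazewinkel et al. (1983) answered it negatively for the cubic sensor.

Polynomial Chaos Expansions (PCE) write random variables as polynomials in independent standard variables, called germs (Wiener, 1938; Xiu and Karniadakis, 2002). They allow exact propagation of non-Gaussian uncertainty (Mühlpfordt et al., 2018; Faulwasser et al., 2023). However, each disturbance brings new germs, so the basis of Pan et al. (2023) grows linearly in time. Restart methods keep the size fixed by approximation (Ozen and Bal, 2016; Bal et al., 2026). Ou et al. (2023) solve the non-Gaussian LQ problem via PCE and obtain the optimal stationary pair as an infinite series, which they then truncate. Yet this pair is defined only in distribution. Hence the series does not rule out a finite PCE in other germs, and for Gaussian disturbances such a PCE exists.

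Some special cases are classical. For uniform disturbances and the scalar closed loop $1/2$, the stationary distribution function is nowhere analytic on its support (Fabius, 1966). The law of a Gaussian quadratic form determines its nonzero eigenvalues, see Nourdin and Poly (2012). From Hermite degree three onwards the moment generating series diverges, and we know of no corresponding result. Theorems on series that solve both a differential and a $q$-difference equation (Schäfke and Singer, 2019) assume rational coefficients and do not apply here.

This paper determines when the growth of the basis can be avoided. We assume throughout that the disturbance is a *separated* polynomial in Gaussian, gamma and beta germs (Assumption 1). For invertible $A$ our contributions are as follows.

(i) From a deterministic initial state, the distribution of a single non-Gaussian output at time $N$ requires order $N$ germs in every exact separated PCE with bounded beta parameters (Theorem 1). Within this class the linear growth is optimal.

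(ii) A stationary output has an exact PCE, separated or not, if and only if it is Gaussian (Theorem 2). Otherwise it is not even holonomic, which also excludes finite Gaussian mixtures, spline densities and phase-type laws. For singular $A$ we characterize when the whole stationary pair has an exact PCE.

(iii) For bounded disturbances, every Legendre expansion of degree $d$ in $m$ germs has Wasserstein distance at least $e^{-Cm(m+\log d)}$ from a given nonconstant stationary output (Theorem 3).

The main tool is Proposition 1. It shows that a product of $k$ divergent series with geometrically separated growth rates, each solving a linear differential equation of bounded order, solves only equations of order exponential in $k$. Multiplicative relations between solutions of such equations were studied by Harris and Sibuya (1985) and, via Galois theory, by Singer (1986).

Section 2 states the problem and reformulates it in moment series. Section 3 proves the product bound. Sections 4 and 5 treat finite horizons and the stationary pair, respectively. Section 6 gives examples, and Section 7 concludes.

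## 2. Preliminaries

Consider the system
$$X_{k+1}=AX_k+BU_k+EW_k,\qquad X_0=x_{\rm ini}\in\mathbb R^n, \tag{1}$$
with deterministic initial state and i.i.d. disturbances distributed as $W$. We write $\sim$ for equality in distribution and $\|Z\|_k=(\mathbb E|Z|^k)^{1/k}$. Degenerate Gaussian laws, including constants, count as Gaussian. The letter $C$ denotes constants whose value may change.

### 2.1 Problem Statement

The stage cost is $\mathbb E[X_k^\top QX_k+U_k^\top RU_k]$, where $Q\succeq0$, $R\succ0$, $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable. The infinite-horizon optimal feedback is affine with gain $K$. The closed-loop matrix
$$\tilde A=A+BK=(I+BR^{-1}B^\top P)^{-1}A$$
is Schur stable, where $P$ is the stabilizing Riccati solution. Up to additive constants, which we omit, the optimal state and the optimal stationary pair satisfy
$$X_N\sim\sum_{j=0}^{N-1}\tilde A^jEW_j,\qquad \bar X\sim\sum_{j=0}^{\infty}\tilde A^jEW_j,\qquad \bar U=K\bar X, \tag{2}$$
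see Ou et al. (2023, Lemma 4 and Theorem 2). Our proofs use only (2) and the stability of $\tilde A$.

Let $\mathcal C$ be the range of $(\tilde A^\top)^n$. Then $\tilde A^\top$ is invertible on $\mathcal C$, and $\mathcal C=\mathbb R^n$ if $A$ is invertible. For $c\in\mathcal C$ we set
$$v_j=(\tilde A^\top)^jc,\qquad Y_j=v_j^\top EW_j,\qquad Z_N=\sum_{j<N}Y_j,\quad N\le\infty. \tag{3}$$
Thus $Z_N\sim c^\top X_N$ and $Z_\infty\sim c^\top\bar X$.

### 2.2 Polynomial Chaos Expansion in Distribution

A *germ* is a standard Gaussian variable, a gamma variable with density proportional to $x^{\alpha-1}e^{-x}$, or a beta variable with density proportional to $x^{\alpha-1}(1-x)^{\beta-1}$ on $[0,1]$. Here $\alpha,\beta>0$. These are the continuous germs of the Wiener–Askey scheme. Some restriction on the germs is necessary, since any variable has a two-term expansion in itself (Ou et al., 2025).

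**Definition 1 (Exact PCE in distribution).** A random vector $Z$ has an *exact PCE* with $m$ germs and degree $d\ge1$ if $Z\sim p(\xi)$ for independent germs $\xi=(\xi_1,\dots,\xi_m)$ and a real polynomial map $p$ of degree at most $d$. The PCE is *separated* if $p=p^{\rm u}+p^{\rm b}$, where $p^{\rm u}$ involves only Gaussian and gamma germs and $p^{\rm b}$ only beta germs.

The germs need not be related to the disturbances. Every expansion within a single family is separated.

**Assumption 1 (Disturbance).** $W$ has a separated exact PCE with $m_w$ germs.

### 2.3 Problem Reformulation in Moment Series

The *moment series* of $Z$ is the formal power series $M_Z(t)=\sum_k\mathbb E[Z^k]t^k/k!$. It is multiplicative over independent sums. We call $Z$ *holonomic* if $M_Z$ solves a nonzero linear differential equation with polynomial coefficients. The next lemma follows the filtration argument of Bernstein (1972).

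**Lemma 1 (Order of an exact PCE).** If a scalar $Z$ has an exact PCE with $m$ germs and degree $d$, then $M_Z$ solves such an equation of order at most $(3d)^m$.

*Proof.* Let $Z\sim p(\xi)$, and let $\rho=\prod_i\rho_i$ be the density of $\xi$. In the sense of distributions, $(\sigma_i\rho_i)'=\pi_i\rho_i$ with $\sigma_i\in\{1,x,x(1-x)\}$ and $\pi_i$ affine. Let $\mathcal D_k$ be the span of the distributions $x^a\partial^b\rho$ with $|a|+|b|\le k$. The relation for $\rho_i$ has total degree at most three in $(x,\partial)$. So $\dim(\mathcal D_k/\mathcal D_{k-1})\le3$ for one germ, and $\dim\mathcal D_k\le3^m\binom{k+m}m$ for $m$ germs.

Put $\mathcal M_k=\mathbb C(t)\otimes\mathcal D_{dk}$ and $\mathcal M=\bigcup_k\mathcal M_k$. The operators $x_i$ and $\nabla_i=\partial_i+t\,\partial_ip$ obey the commutation rules of $x_i$ and $\partial_i$, and they map $\mathcal M_k$ into $\mathcal M_{k+1}$. For $0<z<1$,
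$$H_{\mathcal M}(z):=\sum_kz^k\dim_{\mathbb C(t)}\mathcal M_k\le(3d)^m(1-z)^{-m-1}.$$

The set $\mathcal T=\bigcup_j\ker\nabla_m^j$ is stable under all these operators. It lies in $\nabla_m\mathcal M$, because $x_m^j\nabla_m^ju\equiv(-1)^jj!\,u$ modulo $\nabla_m\mathcal M$. Moreover, $\nabla_m$ is injective on $\mathcal M/\mathcal T$. With the induced filtrations we get
$$H_{\mathcal M/\nabla_m\mathcal M}\le(1-z)H_{\mathcal M/\mathcal T}\le(1-z)H_{\mathcal M}.$$
Repeating this for the other variables and letting $z\to1$ gives $\dim(\mathcal M/\sum_i\nabla_i\mathcal M)\le(3d)^m$.

The elements of $\mathcal D_k$ decay rapidly and can be paired with polynomials. The map $u\mapsto\sum_k\langle u,p^k\rangle t^k/k!$ extends $\mathbb C(t)$-linearly to $\mathcal M$. It vanishes on each $\nabla_i\mathcal M$ and sends $p^j\rho$ to $M_Z^{(j)}$. Hence these derivatives span a space of dimension at most $(3d)^m$ over $\mathbb C(t)$. ∎

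Give Gaussian, gamma and beta germs the weights $w_i=\frac12$, $1$ and $0$, respectively. For $s>0$, the *type* of a series $f=\sum_ka_kt^k$ is
$$\tau_s(f)=\limsup_{k\to\infty}\big(|a_k|/k!^s\big)^{1/k}.$$

**Lemma 2 (Growth of moments).** Let $p$ have weighted degree at most $\delta$, and let $p_\delta$ be its part of weighted degree exactly $\delta$. Put $J(y)=\sum_{\rm Gauss}y_i^2/2+\sum_{\rm gamma}y_i$. Then
$$\lim_{k\to\infty}k^{-\delta}\|p(\xi)\|_k=|p_\delta|_*:=\sup_{y\in\operatorname{supp}\xi}|p_\delta(y)|e^{-J(y)}.$$
In particular, the law of $p(\xi)$ determines the weighted degree of $p$. If $\delta>1$, then $\tau_{\delta-1}(M_{p(\xi)})=e^\delta|p_\delta|_*$.

*Proof.* Substitute $x_i=k^{w_i}y_i$. Up to a factor tending to one, $k^{-\delta}\|p(\xi)\|_k$ becomes the $L^k$ norm of $p^{[k]}e^{-J}$ with respect to a fixed measure with support $\operatorname{supp}\xi$. Here $p^{[k]}\to p_\delta$ coefficientwise. Each polynomial times $e^{-J}$ is continuous, bounded and integrable, so its $L^k$ norm tends to its supremum norm. The triangle inequality gives the limit. The type follows from the even moments and Stirling's formula. ∎

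Fix $c\in\mathcal C$ and let $\mathcal S=\operatorname{span}\{v_j:j\ge0\}$. For $v\in\mathcal S$ write $v^\top EW\sim p_v(\xi)$, where $p_v=p_v^{\rm u}+p_v^{\rm b}$ is linear in $v$ and $p_v^{\rm b}$ has no constant term. Let $\delta$ be the largest weighted degree of the $p_v$. Lemma 2, applied to a basis of $\mathcal S$, gives
$$\|Y_j\|_k\le C|v_j|k^\delta\qquad\text{for all }j\ge0,\ k\ge1. \tag{4}$$

If some $Y_j$ is not Gaussian, then one of three cases occurs.

- **Case I:** $\delta>1$.
- **Case II:** $\delta=1$.
- **Case III:** $\delta\le\frac12$, and $p_v^{\rm b}\ne0$ for some $v\in\mathcal S$.

We define a nonzero linear map on $\mathcal S$ by $\Lambda v=(p_v)_\delta$ in Cases I and II, and by $\Lambda v=p_v^{\rm b}$ in Case III.

**Lemma 3 (Separated scales).** Fix a norm on the range of $\Lambda$ and $\vartheta\in(0,1)$. There are an integer $l$, a number $\vartheta_0>0$ and indices $j_i\in[il,(i+1)l)$, $i\ge0$, such that
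$$0<\vartheta_0\|\Lambda v_{j_i}\|\le\|\Lambda v_{j_{i+1}}\|\le\vartheta\|\Lambda v_{j_i}\|.$$

*Proof.* By the Cayley–Hamilton theorem, the seminorm $[v]=\max_{0\le j<n}\|\Lambda(\tilde A^\top)^jv\|$ on $\mathcal S$ has an $\tilde A^\top$-invariant kernel, and $[c]>0$. On the quotient, $\tilde A^\top$ is invertible and Schur stable. Hence $\vartheta_0[v]\le[(\tilde A^\top)^lv]\le\vartheta[v]$ for some $l\ge n$ and $\vartheta_0>0$. Choose $j_i\in[il,il+n)$ with $\|\Lambda v_{j_i}\|=[v_{il}]$. ∎

### 2.4 Recap: Differential Galois Theory

We use three facts from van der Put and Singer (2003, Sections 1.3–1.5 and 3.2–3.3). Let $\mathbb K\supset\mathbb C(t)$ be an algebraically closed differential subfield of the formal Puiseux series in $t$. Put $\theta=t\,d/dt$ and $\mathcal Q=\bigcup_{l\ge1}t^{-1/l}\mathbb C[t^{-1/l}]$.

**(G1)** There is a differential integral domain $\mathcal U=\bigoplus_{q\in\mathcal Q}e^q\mathcal U_0$ whose fraction field has constants $\mathbb C$, where $\mathcal U_0$ is a differential ring containing the formal Puiseux series. An operator of order $r$ over $\mathbb K$ has an $r$-dimensional solution space $V=\bigoplus_q(V\cap e^q\mathcal U_0)$. The $q$ that occur are its *exponential parts*.

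**(G2)** Let $\mathcal L=\sum_{i\ge0}t^iP_i(\theta)$, where the polynomial $P_i$ has leading coefficient $\ell_i$. Given $s>0$, let $\mathcal I$ be the set of indices that maximize $\deg P_i-si$. For each nonzero root $y$ of $\sum_{i\in\mathcal I}\ell_iy^{\deg P_i}$, the operator has an exponential part with most singular term $-sy\,t^{-1/s}$.

**(G3)** The solutions of finitely many operators generate a differential field $\mathbb F$ over $\mathbb K$. Its group $G$ of differential automorphisms fixing $\mathbb K$ is a linear algebraic group acting on the solution spaces. It is connected, since $\mathbb K$ is algebraically closed. Write $\operatorname{ord}f$ for the least order of a nonzero operator over $\mathbb K$ that annihilates $f$. If $f\in\mathbb F$ has finite order, then $\operatorname{span}_{\mathbb C}(Gf)$ is the solution space of this minimal operator.

Products of elements of finite order have finite order. Multiplication by a nonzero element of $\mathbb K$ does not change the order.

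## 3. Products of Divergent Moment Series

Fix $s,\tau>0$. We take
$$\mathcal O=\{f\in\mathbb C[[t]]:\tau_s(f)<\tau\},\qquad \mathbb K=\bigcup_{l\ge1}\mathcal O[t^{\pm1/l}]. \tag{5}$$
This field contains all convergent series. It will also contain the moment series of the remote tail of (3), for which no differential equation is available.

### 3.1 Growth Rates and Exponential Parts

**Lemma 4 (Base field).** $\mathbb K$ is an algebraically closed differential field.

*Proof.* The set $\mathcal O$ is the increasing union over $\tau'<\tau$ of the Banach algebras with norms $\sum_k|a_k|/(k!^s\tau'^k)$. Each is generated by $t$, and $\|t^k\|^{1/k}\to0$. Its only character is therefore evaluation at zero, so $f$ is invertible whenever $f(0)\neq0$. Differentiation and division by $t$ preserve the type. Thus $\mathcal O$ is a discrete valuation ring closed under differentiation.

Let $p\in\mathcal O[x]$ be monic, and let $x_0$ be a simple root of $p|_{t=0}$. The root $y\in\mathbb C[[t]]$ with $y(0)=x_0$ satisfies, coefficientwise,
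$$y=\frac1{2\pi\mathrm i}\oint\frac{x\,\partial_xp(x)}{p(x)}\,dx$$
on a small circle around $x_0$. The integrand is continuous with values in one of the Banach algebras, so $y\in\mathcal O$. Hence $\mathcal O$ is Henselian with residue field $\mathbb C$. By Puiseux's theorem for such rings, every finite extension of its fraction field is obtained by adjoining a root of $t$. ∎

For convergent coefficients, the next statement is part of the Gevrey theory of Ramis (1984). We need divergent coefficients and give a Perron-type proof, cf. Pituk (2002).

**Lemma 5 (Type and exponential part).** Let $f\in\mathbb C[[t]]$ have finite order and type $\tau_f=\tau_s(f)\in(\tau,\infty)$. Then its minimal operator has an exponential part whose coefficient of $t^{-1/s}$ has modulus $s\tau_f^{-1/s}$.

*Proof.* The elements $1,t^{1/l},\dots,t^{(l-1)/l}$ are linearly independent over $\mathbb C((t))$. So the minimal operator can be taken with coefficients in $\mathcal O$. Write it as in (G2), with $\deg P_i\le r$. The coefficients of $P_i$ are bounded by $Ci!^s\tau^i$.

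Let $\mu=\max_i(\deg P_i-si)$ and $f=\sum_kk!^s\tau_f^kb_kt^k$, with $b_k=0$ for $k<0$. Then $\limsup_k|b_k|^{1/k}=1$. For $k\ge1$ the differential equation gives $\sum_{i=0}^k\omega_{k,i}b_{k-i}=0$, where
$$\omega_{k,i}=k^{-\mu}P_i(k-i)\Big(\frac{(k-i)!}{k!}\Big)^s\tau_f^{-i},\qquad |\omega_{k,i}|\le Ck^{r-\mu}\binom ki^{-s}\Big(\frac\tau{\tau_f}\Big)^i.$$
Set $\omega_{k,i}=0$ for $i>k$. As $k\to\infty$, $\omega_{k,i}$ tends to $\omega_i=\ell_i\tau_f^{-i}$ for $i\in\mathcal I$, and to $\omega_i=0$ otherwise. For $1<\varrho<\tau_f/\tau$ we even have
$$\sum_i|\omega_{k,i}-\omega_i|\varrho^i\to0. \tag{6}$$
To see this, fix $i_0$ with $si_0>r-\mu$. For $i_0\le i\le k-i_0$ use $\binom ki\ge\binom k{i_0}$. The terms with $i>k-i_0$ are exponentially small.

Suppose that the polynomial $\Omega(z)=\sum_i\omega_iz^i$ has no zero on the unit circle. After decreasing $\varrho>1$, the Laurent series $1/\Omega=\sum_{i\in\mathbb Z}u_iz^i$ satisfies $\sum_i|u_i|\varrho^{|i|}<\infty$. Since $b$ grows subexponentially, $b=u*(\omega*b)$.

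Put $\bar b_k=\max_j|b_j|\varrho^{-|k-j|}>0$, so that $\bar b_{k-i}\le\varrho^{|i|}\bar b_k$. By (6), the ratio $|(\omega*b)_k|/\bar b_k$ is bounded and tends to zero. Dominated convergence then gives $|b_k|/\bar b_k\to0$. But an index $j$ attaining the maximum in $\bar b_k$ satisfies $|b_j|=\bar b_j$. These indices are therefore bounded, and $|b_k|\le C\varrho^{-k}$. This is a contradiction.

Hence $\Omega(z)=0$ for some $|z|=1$. As $\deg P_i=\mu+si$ on $\mathcal I$, the number $y=\exp(s^{-1}\log(z/\tau_f))$ is a root of the polynomial in (G2). It has modulus $\tau_f^{-1/s}$. ∎

### 3.2 Exponential Growth of the Order

Let $\mathbb F$ and $G$ be as in (G3), and let $\mathfrak g$ be the Lie algebra of $G$. The last step below counts derivatives at a common zero of the factors. This idea is used in algebraic complexity by Chaugule et al. (2020).

**Lemma 6 (Independent nilpotent symmetries).** Let $f_1,\dots,f_k,g\in\mathbb F$ be nonzero and of finite order, and put $V_j=\operatorname{span}(Gf_j)$. Suppose that $D_j\in\mathfrak g$ is nonzero and nilpotent on $V_j$, and zero on $V_i$ for all $i\neq j$. Then $f=f_1\cdots f_kg$ satisfies $\operatorname{ord}f\ge2^k$.

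*Proof.* Step I) Functions on $G$. Conjugating $D_j$ by an element of $G$ preserves the hypotheses, so we may assume $D_jf_j\ne0$. The $V_j$ and $\operatorname{span}(Gg)$ generate a finitely generated $G$-stable $\mathbb C$-algebra without zero divisors. By the Nullstellensatz it has a homomorphism $\epsilon$ to $\mathbb C$ that is nonzero on $g$ and on all $D_jf_j$.

For $h$ in this algebra, define the regular function $\psi_h(\gamma)=\epsilon(\gamma h)$ on $G$. Then $\psi_{hh'}=\psi_h\psi_{h'}$, and $\psi_{Dh}$ is the derivative of $\psi_h$ along the left-invariant vector field $D$. We abbreviate $\psi_j=\psi_{f_j}$.

Step II) A common zero. The function $z\mapsto\psi_j(\gamma e^{zD_j})$ is a polynomial with coefficients regular in $\gamma$, and it is nonconstant at $\gamma=1$. Consider its square-free decomposition over $\mathbb C(G)$. It shows that on a nonempty Zariski open set of $\gamma$ the polynomial has roots, which are locally holomorphic and of constant multiplicity. Since $G$ is irreducible, some $\gamma_0$ lies in all $k$ of these sets.

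At $\gamma_0$ choose a root $z_j$, of multiplicity $\mu_j\ge1$, and put $\gamma_j=\gamma_0e^{z_jD_j}$. Near $\gamma_j$, the function $\psi_j$ is the $\mu_j$-th power of a holomorphic function vanishing at $\gamma_j$. Along $z\mapsto\gamma_je^{zD_j}$ it vanishes to order exactly $\mu_j$. Therefore
$$\psi_j(\gamma_je^D)=\lambda_j(D)^{\mu_j}+O(|D|^{\mu_j+1}),\qquad D\in\mathfrak g,$$
for a linear form $\lambda_j$ with $\lambda_j(D_j)\ne0$. For $i\ne j$ we have $\psi_j(\gamma_je^{zD_i})\equiv0$, so $\lambda_j(D_i)=0$. Thus $\lambda_1,\dots,\lambda_k$ are linearly independent.

The element $\gamma_*=\gamma_0e^{z_1D_1}\cdots e^{z_kD_k}$ acts on $V_j$ as $\gamma_j$ does. So all $k$ expansions hold with $\gamma_*$ in place of $\gamma_j$.

Step III) Counting derivatives. Since $G$ is connected and $\psi_g(1)\ne0$, the Taylor series of $\psi_g$ at $\gamma_*$ is nonzero. Hence the lowest homogeneous part $\Psi$ of $D\mapsto\psi_f(\gamma_*e^D)$ is nonzero and divisible by $\lambda_1\cdots\lambda_k$.

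Choose linear coordinates on $\mathfrak g$ with $x_j=\lambda_j$ for $j\le k$. The lexicographically leading monomial of $\Psi$ is divisible by $x_1\cdots x_k$. The $2^k$ derivatives $\big(\prod_{j\in T}\partial_j\big)\Psi$, $T\subseteq\{1,\dots,k\}$, thus have distinct leading monomials and are linearly independent.

In exponential coordinates, the left-invariant field with value $\partial_j$ at the origin differs from $\partial_j$ by a field that vanishes there. So these $2^k$ forms are the lowest homogeneous parts of functions $\psi_h$ with $h\in\operatorname{span}(Gf)$. This space has dimension at least $2^k$, and (G3) applies. ∎

**Proposition 1 (Order of a product).** For each $r$ there is $\kappa_r>0$, depending only on $r$, with the following property. Let $f_1,\dots,f_k\in\mathbb C[[t]]$ satisfy
$$\operatorname{ord}f_j\le r,\qquad \tau<\tau_s(f_j)<\infty,\qquad \tau_s(f_{j+1})\le2^{-s}\tau_s(f_j).$$
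Let $g\in\mathbb C[[t]]$ be nonzero and of finite order. Then $\operatorname{ord}(f_1\cdots f_kg)\ge2^{\kappa_rk}$.

*Proof.* Apply (G3) to the minimal operators of $f_1,\dots,f_k,g$, and put $V_j=\operatorname{span}(Gf_j)$. Each homomorphism $\chi:\mathcal Q\to\mathbb C^*$ defines an element of $G$ that multiplies $e^q\mathcal U_0$ by $\chi(q)$. These homomorphisms separate the points of $\mathcal Q$, and $\mathfrak g$ is invariant under conjugation. Hence $\mathfrak g=\bigoplus_q\mathfrak g_q$, where $\mathfrak g_q$ shifts exponential parts by $q$. For $q\ne0$ its elements are nilpotent.

Let $\mathcal R_j=\{q\neq0:\mathfrak g_qV_j\ne0\}$, so that $|\mathcal R_j|\le r^2$. Since $G$ is connected, $V_j$ is spanned by the images of $f_j\in\mathcal U_0$ under products of fewer than $r$ homogeneous elements of $\mathfrak g$. Each exponential part of $V_j$ is thus a sum of at most $r$ elements of $\mathcal R_j$.

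Lemma 5 gives exponential parts $q_j$ of $V_j$ whose coefficients of $t^{-1/s}$ at least double in modulus from one index to the next. Their $2^k$ subset sums are distinct. Each is a sum of at most $rk$ elements of $\mathcal R=\bigcup_j\mathcal R_j$. With $\nu=|\mathcal R|$ and $x=2^{-1/(2r)}$ we obtain
$$2^k\le\binom{rk+\nu}{\nu}\le x^{-rk}(1-x)^{-\nu}=2^{k/2}(1-x)^{-\nu}.$$
So $\nu\ge\kappa'k$, where $\kappa'>0$ depends only on $r$.

Since $\sum_j|\mathcal R_j|\le r^2k$, at least $\nu/2$ elements of $\mathcal R$ lie in at most $\Delta=2r^2/\kappa'$ of the sets $\mathcal R_j$. Pick such an element $q$ and an index $j$ with $q\in\mathcal R_j$. Discard the at most $\Delta r^2$ elements that share a set with $q$, and repeat. This yields at least $\kappa'k/(2\Delta r^2)$ pairs $(q,j)$, and $q\notin\mathcal R_{j'}$ for any two distinct pairs $(q,j)$ and $(q',j')$.

For each pair choose $D_j\in\mathfrak g_q$ with $D_jV_j\ne0$. Lemma 6 applies after the unselected factors are absorbed into $g$. ∎

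## 4. Exact PCEs on Finite Horizon

### 4.1 Disturbances with Light Tails

Cases II and III admit elementary arguments. Consider first a separated polynomial of weighted degree at most one. After a rotation of the Gaussian germs, its unbounded part is a constant plus independent terms of the form $\lambda\xi^2/2+b\xi$ (Gaussian) or $\lambda\xi$ (gamma). Their moment series are
$$(1-\lambda t)^{-1/2}\exp\frac{b^2t^2}{2(1-\lambda t)}\qquad\text{and}\qquad(1-\lambda t)^{-\alpha}. \tag{7}$$
The moment series of the bounded part is entire and positive on $\mathbb R$. Hence $M'/M$ is meromorphic on $\mathbb C$. Its real poles are exactly the points $1/\lambda$ with $\lambda\ne0$, and all their residues are negative. In particular, these poles cannot cancel in an independent sum.

For a polynomial in beta germs, maxima are taken over $[0,1]^m$, and $\operatorname{osc}p=\max p-\min p$.

**Lemma 7 (Mass near the maximum).** Let $p$ be a nonconstant polynomial of degree at most $d$ in $m$ beta germs with parameters at most $\bar\alpha$, where $\bar\alpha\ge1$. Put $S=\max p-p(\xi)$. For $0<h\le1$,
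$$\mathbb P(S\le hd^2\operatorname{osc}p)\ge c_0h^{m\bar\alpha},\qquad \mathbb P(S\le h\operatorname{osc}p)\le C_0h^\varepsilon. \tag{8}$$
The positive constants do not depend on $p$ or $h$. For uniform germs one can take $c_0=\bar\alpha=1$.

*Proof.* Let $x^*$ maximize $p$. Markov's derivative inequality along segments from $x^*$ gives $S\le hd^2\operatorname{osc}p$ on the cube $x^*+h([0,1]^m-x^*)$. This cube is a product of intervals of length $h$, each of probability at least a constant times $h^{\bar\alpha}$.

By the Remez inequality of Brudnyi and Ganzburg (1973), the set $\{S\le h\operatorname{osc}p\}$ has volume at most $4mh^{1/d}$. The density of $\xi$ lies in $L^a$ for some $a>1$, so Hölder's inequality gives the second bound. ∎

### 4.2 Number of Germs

**Theorem 1 (Linear growth is necessary).** Let Assumption 1 hold, let $c\in\mathcal C$, and suppose that some $c^\top\tilde A^jEW$ is not Gaussian. For each $\bar\alpha\ge1$ there are $\kappa>0$ and $N_0$ such that the following holds for all $N\ge N_0$. Every separated exact PCE of $c^\top X_N$ with beta parameters at most $\bar\alpha$ has at least $\kappa N$ germs, whatever its degree.

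*Proof.* Let $Z_N\sim p^{\rm u}+p^{\rm b}$ with $m$ germs. By (4) and Lemma 2, $p^{\rm u}$ has weighted degree at most $\delta$. In each case Lemma 3 provides $k=\lfloor N/l\rfloor$ indices $j_i<N$, with $l$ independent of $N$.

Case I. Take $s=\delta-1$, $\vartheta=2^{-s}$ and the norm $e^\delta|\cdot|_*$. By Lemmas 1–3, the $k$ series $M_{Y_{j_i}}$ satisfy the hypotheses of Proposition 1 if $\tau$ is smaller than all their types. Here $r$ depends only on $W$. Let $g$ be the product of the remaining $M_{Y_j}$, $j<N$. Then $\operatorname{ord}M_{Z_N}\ge2^{\kappa_rk}$.

The moment series of $p^{\rm b}$ converges and so belongs to $\mathbb K$. The ordinary degree of $p^{\rm u}$ is at most $2\delta$. Lemma 1 now gives $2^{\kappa_rk}\le(6\delta)^m$.

Case II. The largest $|\lambda|$ in (7) is a norm on the forms of weighted degree one. Lemma 3 with this norm shows that $M_{Z_N}'/M_{Z_N}$ has at least $k$ distinct real poles. The representation with $m$ germs allows at most $m$.

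Case III. Both representations of $Z_N$ are sums of a Gaussian and an independent bounded variable. The Gaussian variance is $\lim_{t\to\infty}2t^{-2}\log M_{Z_N}(t)$. After division by the Gaussian factor, we see that the bounded parts have the same law up to a shift. Let $S$ be the distance of the bounded part from its maximum. Applying (8) to $k$ nonconstant summands gives $\mathbb P(S\le h)=O(h^{\varepsilon k})$ as $h\to0$, where $\varepsilon$ depends only on $W$. Applying (8) to $p^{\rm b}$ gives a lower bound of order $h^{m\bar\alpha}$. Hence $m\bar\alpha\ge\varepsilon k$. ∎

The representation (2) is separated and uses $m_wN$ germs, so the bound is sharp up to the constant. In Case I, the same proof shows that every exact PCE of degree $d$, separated or not, satisfies $m\log(3d)\ge\kappa N$.

## 5. Optimal Stationary Solutions

### 5.1 Exact Representations

We first describe the edge of the distribution in Case III. There $Z_\infty$ is a Gaussian variable minus an independent sum $S=\sum_jS_j$, where $S_j\sim\max p_{v_j}^{\rm b}-p_{v_j}^{\rm b}(\xi)$.

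**Lemma 8 (Edge of the stationary law).** In Case III there are $c_1,C_1>0$ such that, for all small $h>0$,
$$e^{-C_1\log^2h}\le\mathbb P(S\le h)\le e^{-c_1\log^2h}. \tag{9}$$

*Proof.* The oscillations of the $p_{v_j}^{\rm b}$ decay exponentially. So for some $N=O(\log(1/h))$ we have $\sum_{j\ge N}S_j\le h/2$. By (8), each event $\{S_j\le h/(2N)\}$, $j<N$, has probability at least $h^C$. This proves the lower bound.

By Lemma 3, at least a constant times $\log(1/h)$ of the oscillations exceed $\sqrt h$. For each of these indices, $\mathbb P(S_j\le h)\le C_0h^{\varepsilon/2}$. Independence gives the upper bound. ∎

**Theorem 2 (Gaussian dichotomy).** Let Assumption 1 hold and let $c\in\mathcal C$. The following statements are equivalent.

(i) $c^\top\tilde A^jEW$ is Gaussian for every $j\ge0$.

(ii) $c^\top\bar X$ is Gaussian.

(iii) $c^\top\bar X$ has an exact PCE, separated or not.

(iv) $c^\top\bar X$ is holonomic.

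Moreover, the optimal stationary pair $(\bar X,\bar U)$ has an exact PCE if and only if $\tilde A^nEW$ is Gaussian. For invertible $A$ this means that $EW$ is Gaussian.

*Proof.* Clearly (i) implies (ii) and (ii) implies (iii). Lemma 1 shows that (iii) implies (iv). Suppose now that (iv) holds and (i) fails, and write $M=M_{Z_\infty}$. Let $T_N=\sum_{j\ge N}Y_j$. By (4),
$$\|T_N\|_k\le\varepsilon_Nk^\delta\quad\text{for all }k\ge1,\qquad\varepsilon_N\to0. \tag{10}$$

Case I. Fix $k$. Choose $s$, the indices $j_0,\dots,j_{k-1}$ and $\tau$ as in the proof of Theorem 1. By (10), $\tau_s(M_{T_N})\le e^\delta\varepsilon_N$. Hence $M_{T_N}\in\mathbb K$ for some $N>j_{k-1}$. Let $g$ be the product of $M_{T_N}$ and the unselected $M_{Y_j}$, $j<N$. It is nonzero and has finite order.

Proposition 1 shows that every linear differential equation for $M$ with polynomial coefficients has order at least $2^{\kappa_rk}$. Since $k$ is arbitrary, this contradicts (iv).

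Case II. By (10), $M_{T_N}$ is holomorphic and has no zeros on discs whose radii tend to infinity. Together with (7) and Lemma 3, this shows that $M'/M$ is meromorphic on $\mathbb C$ and has infinitely many real poles with negative residue.

By (iv), $M$ continues holomorphically along every path that avoids the zeros of the leading coefficient of its equation. So $M'/M$ has nonnegative residues outside a finite set, a contradiction.

Case III. We show that the decay in (9) is incompatible with holonomy, a strategy used by Flajolet et al. (2005). The function $\eta(t)=\mathbb Ee^{-tS}$ equals $M(t)$ times the exponential of a polynomial. So it also solves a linear equation with real polynomial coefficients. We have
$$e^{-1}\mathbb P(S\le1/t)\le\eta(t)\le\mathbb P(S\le t^{-1/2})+e^{-\sqrt t}.$$
By (9), $\eta$ decays faster than every power of $t$, while $\log(1/\eta(t))=O(\log^2t)$.

Let $\mathbb E_t$ denote expectation with the weight $e^{-tS}/\eta(t)$. Splitting at $tS=2\log(1/\eta(t))$ gives $\mathbb E_t[(tS)^j]=O(\log^{2j}t)$ for each $j$. After division by a power of $t$, the equation reads
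$$\sum_{j=0}^r\big(a_j+O(1/t)\big)\,t^j\eta^{(j)}(t)=0,$$
with some $a_j\ne0$. Since $t^j\eta^{(j)}/\eta=\mathbb E_t[(-tS)^j]$, the nonzero polynomial $\Pi(x)=\sum_ja_j(-x)^j$ satisfies $\mathbb E_t[\Pi(tS)]\to0$.

Thus $\Pi$ is not constant. For one choice of sign and some $C$, we have $x\le C(C\pm\Pi(x))$ on $x\ge0$. Therefore $-t\eta'/\eta=\mathbb E_t[tS]$ is bounded for large $t$. So $\eta$ decays at most polynomially, a contradiction.

It remains to consider the pair. If it has an exact PCE, then (iii), and hence (i), holds for every $c\in\mathcal C$. All linear functionals of $\tilde A^nEW$ are then Gaussian, so this vector is Gaussian. Conversely, if it is Gaussian, the terms with $j\ge n$ in (2) sum to a Gaussian vector. Then $n(m_w+1)$ germs suffice. ∎

Holonomic laws are closed under finite mixtures. Hence a non-Gaussian output in Theorem 2 has no exact PCE even if finitely supported germs are also admitted. Nor is its law a finite Gaussian mixture, a phase-type law, or a law whose density consists of finitely many polynomial pieces, since all of these are holonomic.

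### 5.2 Finite-dimensional Approximation

Let $\mathcal W_2$ denote the Wasserstein distance of order two.

**Theorem 3 (Lower error bounds).** Let Assumption 1 hold, let $c\in\mathcal C$, and suppose that $Z=c^\top\bar X$ is not Gaussian.

(a) For fixed germs $\xi$ and fixed $d$, we have $\inf_{\deg p\le d}\mathcal W_2(p(\xi),Z)>0$.

(b) Suppose that all germs of $W$ are beta germs. Then there is $C$ such that, for all $m,d\ge1$, every polynomial $p$ of degree at most $d$ in $m$ uniform germs satisfies
$$\mathcal W_2(p(\xi),Z)\ge e^{-Cm(m+\log d)}.$$

*Proof.* (a) The distance is continuous and coercive in the coefficients of $p$, so it attains its infimum. The infimum is positive by Theorem 2.

(b) Here $Z=z^*-S$, where $z^*$ is the essential supremum of $Z$ and $S$ satisfies (9). We use
$$\mathcal W_2(p(\xi),Z)\ge\int\big|\mathbb P(p(\xi)>x)-\mathbb P(Z>x)\big|\,dx.$$
Let $\omega$ be the length of the smallest interval that carries $Z$, and put $\omega_0=2\omega+4$.

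If $\operatorname{osc}p\ge\omega_0$, the range of $p$ extends beyond this interval on one side by at least $\frac14\operatorname{osc}p+1$. Lemma 7, applied to $p$ or $-p$, bounds the integral from below by $(4d^2)^{-m}$.

Otherwise put $T=m(m+\log d)$ and $h=e^{-C_2\sqrt T}$, where $C_2$ is a large constant. If $\max p\le z^*-2h$, the integral is at least $h\,\mathbb P(S\le h)\ge e^{-CT}$.

If $\max p>z^*-2h$, then (8) and (9) give, for $z^*-4h<x<z^*-3h$,
$$\mathbb P(p(\xi)>x)\ge\Big(\frac h{d^2\omega_0}\Big)^m\ge e^{-(C_2+C_3)T},\qquad \mathbb P(Z>x)\le e^{-c_1C_2^2T/4}.$$
The constant $C_3$ depends only on $\omega_0$. For large $C_2$ the first bound is at least twice the second. Integration over $x$ completes the proof. ∎

At fixed degree, accuracy $\epsilon$ in the setting of (b) therefore requires at least a constant times $\sqrt{\log(1/\epsilon)}$ germs.

## 6. Examples

Consider the reactor model of Ou et al. (2023), started from a deterministic state. Its disturbance is uniform, $E=[1,\ 1]^\top$, and
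$$\tilde A\approx\begin{bmatrix}0.614&0.0172\\0.746&0.183\end{bmatrix}$$
is invertible with positive entries. Each component of $X_N$ is a sum of $N$ nondegenerate uniform variables. It lies within $h$ of its maximum with probability $O(h^N)$. By Lemma 7, an exact Legendre expansion of any degree needs at least $N$ germs. One germ per time step is thus exactly minimal. Theorems 2 and 3 apply to both components of the stationary state.

Next take the scalar data $A=B=E=Q=1$ and $R=2$, which give $P=2$ and $\tilde A=1/2$. Let $W=\xi+\beta\xi^3$ with a Gaussian germ $\xi$. For $\beta=0$ one germ suffices at all times. For every $\beta\ne0$ we are in Case I. An exact Hermite expansion of $X_N$ then needs order $N$ germs, and $\bar X$ has no exact PCE.

The same system shows that the germs of the disturbance cannot be allowed to be discrete. If $W=\pm1$ with equal probabilities, then $\bar X$ is uniform on $[-2,2]$. If $W$ is a standard exponential variable multiplied by an independent fair $\{0,1\}$ variable, then $M_W=(1-t/2)/(1-t)$. The product $\prod_jM_W(2^{-j}t)$ telescopes to $1/(1-t)$, so the series (2) is exponentially distributed. This is the autoregressive model of Gaver and Lewis (1980).

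## 7. Conclusions

We have studied exact PCEs in distribution for LQ-optimal systems whose disturbances are separated polynomials in continuous Askey germs. The optimal stationary pair has such an expansion precisely when $\tilde A^nEW$ is Gaussian, i.e., when the closed loop removes all non-Gaussian contributions in finitely many steps. Otherwise some stationary output is not holonomic, and exact separated expansions with bounded beta parameters need linearly many germs in time.

Two questions are left open. The first concerns disturbances in which bounded and unbounded germs are multiplied. The second concerns representations by discrete germs of infinite support, such as Poisson variables, whose moment series need not be holonomic.

## References

Bal, G., Ma, S., Zhang, S., & Zhang, Z. (2026). A recursive polynomial chaos evolution method for stochastic differential equations. arXiv:2605.03853.

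Bernstein, I. N. (1972). The analytic continuation of generalized functions with respect to a parameter. *Functional Analysis and Its Applications*, 6, 273–285.

Brudnyi, Yu. A., & Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7, 345–356.

Chaugule, P., Kumar, M., Limaye, N., Mohapatra, C. K., She, A., & Srinivasan, S. (2020). Schur polynomials do not have small formulas if the determinant doesn't. In *35th Computational Complexity Conference*.

Fabius, J. (1966). A probabilistic example of a nowhere analytic $C^\infty$-function. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 5, 173–174.

Faulwasser, T., Ou, R., Pan, G., Schmitz, P., & Worthmann, K. (2023). Behavioral theory for stochastic systems? A data-driven journey from Willems to Wiener and back again. *Annual Reviews in Control*, 55, 92–117.

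Flajolet, P., Gerhold, S., & Salvy, B. (2005). On the non-holonomic character of logarithms, powers, and the $n$th prime function. *Electronic Journal of Combinatorics*, 11(2).

Gaver, D. P., & Lewis, P. A. W. (1980). First-order autoregressive gamma sequences and point processes. *Advances in Applied Probability*, 12, 727–745.

Harris, W. A., & Sibuya, Y. (1985). The reciprocals of solutions of linear ordinary differential equations. *Advances in Mathematics*, 58, 119–132.

Hazewinkel, M., Marcus, S. I., & Sussmann, H. J. (1983). Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem. *Systems & Control Letters*, 3, 331–340.

Kalman, R. E. (1960). Contributions to the theory of optimal control. *Boletín de la Sociedad Matemática Mexicana*, 5, 102–119.

Mühlpfordt, T., Findeisen, R., Hagenmeyer, V., & Faulwasser, T. (2018). Comments on truncation errors for polynomial chaos expansions. *IEEE Control Systems Letters*, 2, 169–174.

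Nourdin, I., & Poly, G. (2012). Convergence in law in the second Wiener/Wigner chaos. *Electronic Communications in Probability*, 17.

Ou, R., Pan, G., & Faulwasser, T. (2025). A stochastic fundamental lemma with reduced disturbance data requirements. arXiv:2502.09131.

Ou, R., Schießl, J., Baumann, M. H., Grüne, L., & Faulwasser, T. (2023). A polynomial chaos approach to stochastic LQ optimal control: Error bounds and infinite-horizon results. arXiv:2311.17596.

Ozen, H. C., & Bal, G. (2016). Dynamical polynomial chaos expansions and long time evolution of differential equations with random forcing. *SIAM/ASA Journal on Uncertainty Quantification*, 4, 609–635.

Pan, G., Ou, R., & Faulwasser, T. (2023). On a stochastic fundamental lemma and its use for data-driven optimal control. *IEEE Transactions on Automatic Control*, 68, 5922–5937.

Pituk, M. (2002). More on Poincaré's and Perron's theorems for difference equations. *Journal of Difference Equations and Applications*, 8, 201–216.

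van der Put, M., & Singer, M. F. (2003). *Galois Theory of Linear Differential Equations*. Springer.

Ramis, J.-P. (1984). Théorèmes d'indices Gevrey pour les équations différentielles ordinaires. *Memoirs of the American Mathematical Society*, 48(296).

Schäfke, R., & Singer, M. F. (2019). Consistent systems of linear differential and difference equations. *Journal of the European Mathematical Society*, 21, 2751–2792.

Singer, M. F. (1986). Algebraic relations among solutions of linear differential equations. *Transactions of the American Mathematical Society*, 295, 753–763.

Wiener, N. (1938). The homogeneous chaos. *American Journal of Mathematics*, 60, 897–936.

Xiu, D., & Karniadakis, G. E. (2002). The Wiener–Askey polynomial chaos for stochastic differential equations. *SIAM Journal on Scientific Computing*, 24, 619–644.
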